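# Biased Encouragements, Weak Instruments and a Sharp Sensitivity Analysis for the Effect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sensitivity analysis for the effect ratio in matched-pair instrumental variable designs with arbitrarily heterogeneous effects. The studentized test of Fogarty, Lee, Kelz and Keele does not use monotonicity or the exclusion restriction, the two assumptions that make the effect ratio a complier average. We construct a test that does. In their model for power calculations, it has the largest design sensitivity available to any test of pair differences. Let $r$ be the strength the instrument retains after allowing for hidden bias. With Normal errors, every method that forgoes the two assumptions gives sensitivity intervals of limiting length at least of order $1/r$. Ours have length of order $\sqrt{\log(1/r)}$. A second test applies with or without the two assumptions. Given a bound on second moments, it is valid in finite samples and has the optimal Bahadur slope. Without such a bound, it yields a test that is valid under the conditions of Fogarty et al., rejects whenever theirs does, and has the largest design sensitivity among all valid tests.

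## 1. Introduction

### 1.1 Hidden bias in a matched instrumental variable study

Fogarty, Lee, Kelz and Keele (2021), henceforth FLKK, compared operative and non-operative emergency care, using a surgeon's tendency to operate as an instrumental variable (IV). Surgeons are not assigned at random, so they asked how biased the assignment would need to be to explain their findings. Surgery also affects patients differently, so the answer had to allow for unspecified effect heterogeneity. Their main result, Propositions 1 and 6 of that paper, is an asymptotically valid sensitivity analysis for the effect ratio whose standard error can be reduced using covariates.

Smaller standard errors do not change the design sensitivity, the amount of bias a finding can withstand in large samples (Rosenbaum, 2004). Nor do they change the limiting length of a sensitivity interval. Both deteriorate as the instrument weakens (Small and Rosenbaum, 2008).

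### 1.2 Sensitivity analysis when effects vary

Baiocchi et al. (2010) gave inference for the effect ratio in the absence of hidden bias. The score used by FLKK comes from Fogarty (2020), and Fogarty (2023) extended it to general matched designs. For binary outcomes, Fogarty et al. (2017) use integer programming to obtain a large-sample sensitivity analysis for the effect ratio that can incorporate the IV assumptions. Also for binary outcomes, Wilson (2026) gives an exact sensitivity analysis for the average treatment effect. Sudijono et al. (2026) prove finite-sample validity of McNemar's test for the weak null in randomized pairs.

Rosenbaum (2015) introduced Bahadur efficiency for sensitivity analyses, and Ertefaie et al. (2018) applied it to instruments. Bounds under other sensitivity models, outside matched designs, are given by Dorn and Guo (2023), Picchetti (2026), and Olivas-Martinez and Tchetgen Tchetgen (2026).

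### 1.3 What the noncompliers reveal

Under the usual IV assumptions, only compliers respond to encouragement. A pair without a complier therefore obeys a sharp null hypothesis, however much effects vary elsewhere. We cannot always tell which pairs these are, but the treatments received restrict the possibilities. That the IV assumptions constrain observable distributions is well known (Balke and Pearl, 1997; Kitagawa, 2015). We determine how much this is worth in a paired sensitivity analysis.

Section 3 embeds the FLKK score in a two-parameter family and lets the data choose the parameters. Section 4 shows that the resulting test is optimal in FLKK's generative model, and that it improves the order of the interval length. Section 5 treats arbitrary distributions and covariates, and improves FLKK's result under their own assumptions. Proofs are in the appendix.

## 2. Matched encouragement designs and the effect ratio

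### 2.1 Notation

There are $n$ pairs. Individual $j\in\{1,2\}$ in pair $i$ has covariates $x_{ij}$ of fixed dimension. Under encouragement $z\in\{0,1\}$, that individual would receive treatment $d_{ij}(z)\in\{0,1\}$ and have outcome $y_{ij}(z)$. The encouragements satisfy $Z_{i1}+Z_{i2}=1$, and we observe $D_{ij}=d_{ij}(Z_{ij})$ and $Y_{ij}=y_{ij}(Z_{ij})$. The effect ratio is
$$\lambda=\frac{\sum_{i,j}\{y_{ij}(1)-y_{ij}(0)\}}{\sum_{i,j}\{d_{ij}(1)-d_{ij}(0)\}}.$$
For a hypothesized value $\lambda_0$, put
$$S_i=(Z_{i1}-Z_{i2})(D_{i1}-D_{i2}),\qquad \zeta_i=(Z_{i1}-Z_{i2})(Y_{i1}-Y_{i2})-\lambda_0S_i .$$
Let $(S_i^z,\zeta_i^z)$ be their values when $Z_{i1}=z$, and let $\tau_i=(\zeta_i^1+\zeta_i^0)/2$. Bars denote averages over pairs, and $u_\pm=\max(\pm u,0)$.

We test $H_0:\bar\tau\le0$. This hypothesis contains FLKK's weak null $\lambda=\lambda_0$. It is the same as $\lambda\le\lambda_0$ when the denominator of $\lambda$ is positive. The other tail is tested by changing the signs of the outcomes and of $\lambda_0$.

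### 2.2 Assumptions on bias and on the instrument

Statements about validity treat covariates and potential values as fixed. Under the sensitivity model of Rosenbaum (2002, §4), the $Z_{i1}$ are independent and
$$1-\theta\le\pi_i=\Pr(Z_{i1}=1)\le\theta,\qquad \theta=\Gamma/(1+\Gamma),\quad\Gamma\ge1.\tag{1}$$

We consider two models for the potential values.

* **Model U** leaves them unrestricted. FLKK prove validity in this model.
* **Model IV** imposes monotonicity, $d_{ij}(1)\ge d_{ij}(0)$, and the exclusion restriction, $d_{ij}(1)=d_{ij}(0)\Rightarrow y_{ij}(1)=y_{ij}(0)$.

Under Model IV, $\lambda$ is the average effect among compliers, the individuals with $d_{ij}(1)>d_{ij}(0)$ (Angrist et al., 1996). Their effects remain arbitrary. FLKK adopt this model when interpreting $\lambda$ and when calculating power.

**Condition 1.** The sequence $n^{-1}\sum_i\{(\zeta_i^1)^4+(\zeta_i^0)^4\}$ is bounded.

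Fix $0<\alpha\le1/2$. A test is *asymptotically valid* in a model if the following holds for every sequence of pairs satisfying that model, (1) and Condition 1: along the $n$ for which $H_0$ is true, the rejection probability has limit superior at most $\alpha$.

### 2.3 The studentized sensitivity analysis

Up to a positive factor, FLKK give pair $i$ the score $\rho(\zeta_i)$, where
$$\rho(u)=u_+-\Gamma u_- .$$
Let $\mathbf Q$ be a matrix that does not depend on the encouragements, with hat matrix $\mathbf H=(h_{ik})$. We assume throughout that $\max_i h_{ii}$ stays bounded away from one. For a vector $F$ of scores, their standard error is
$$\operatorname{se}(F;\mathbf Q)=n^{-1}\|(\mathbf I-\mathbf H)\tilde F\|,\qquad \tilde F_i=F_i/\sqrt{1-h_{ii}} .$$

Their test $\varphi_{\mathbf Q}$ compares the studentized mean score with a reference distribution that tends to the standard Normal. Their Proposition 6 shows, under regularity conditions, that it has asymptotic level $\alpha$. It also shows that the regression and pairs-of-pairs choices of $\mathbf Q$ are asymptotically at least as powerful as an intercept alone.

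## 3. Improved scores by exploiting the exclusion restriction

### 3.1 Rigid pairs, free pairs and a family of valid scores

Under Model IV, $S_i^1+S_i^0$ is the number of compliers in pair $i$. There are thus two kinds of pair.

* A *rigid* pair has no complier, and $(S_i^0,\zeta_i^0)=(-S_i^1,-\zeta_i^1)$.
* A *free* pair has a complier. Then $(S_i^1,S_i^0)$ is $(1,1)$, $(1,0)$ or $(0,1)$, and $\zeta_i^1,\zeta_i^0$ are unrestricted.

With real-valued outcomes, every such configuration can occur.

For real $a,b$ with $a+b\ge0$, define
$$U_1(u)=\min\{u-a,\ \Gamma(u-b)\},\qquad U_0(u)=\min\{u+b,\ \Gamma(u+a)\},$$
and
$$f_{ab}(s,u)=\begin{cases}U_1(u),&s=1,\\ \min\{U_0(u),\ U_0(-u)_-/\Gamma\},&s=0,\\ -\max\{\Gamma U_1(-u),\ U_1(-u)/\Gamma\},&s=-1.\end{cases}\tag{2}$$

**Proposition 1.** *Under Model IV and (1), $E f_{ab}(S_i,\zeta_i)\le2\theta\tau_i$ for every pair and all $a+b\ge0$.*

The case $a=b=c\ge0$ is easy to interpret:
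$$f_{cc}(\pm1,u)=\rho(u\mp c),\qquad f_{cc}(0,u)=\rho\{\operatorname{sign}(u)(|u|-c)_+\}.$$
At $c=0$ this is the FLKK score. For $c>0$, differences between two individuals who received the same treatment are shrunk toward zero. This resembles the inner trimming that Rosenbaum (2013) uses for sharp nulls. Here the shift by $c$ in the remaining pairs keeps the score valid under heterogeneous effects.

### 3.2 Letting the data choose the score

Let $m_n=\lceil\log(n+1)\rceil$. Let $\mathcal G_n$ be the grid of points $(j/m_n,l/m_n)$ with integers $|j|,|l|\le m_n^2$ and $j+l\ge0$. For $v\in\mathcal G_n$ write $F_i(v)=f_v(S_i,\zeta_i)$, and set
$$\hat\omega_v=\frac{\exp\{n^{1/4}\bar F(v)\}}{\sum_{v'\in\mathcal G_n}\exp\{n^{1/4}\bar F(v')\}},\qquad \hat F_i=\sum_{v\in\mathcal G_n}\hat\omega_vF_i(v).$$
Exponential weighting is a known way to stabilize an estimated maximizer; see, for example, Zhang et al. (2024). For any fixed $\gamma>0$, our test is
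$$\varphi^{IV}=\mathbb 1\Big\{n^{-1}\textstyle\sum_i\hat F_i\ \ge\ \Phi^{-1}(1-\alpha)\operatorname{se}(\hat F;\mathbf Q)+\gamma n^{-5/9}\Big\}.$$

**Proposition 2.** *The test $\varphi^{IV}$ is asymptotically valid in Model IV.*

The test needs neither sample splitting nor a unique best score, and it accommodates the improved standard errors of FLKK. Its last term is $o(n^{-1/2})$ and removes the need for a lower bound on the variance.

## 4. Weak instruments and the power of a sensitivity analysis

### 4.1 The favorable situation

We use the generative model of FLKK, §6.2, in which the instrument is valid and there is no hidden bias. Pairs are independent and identically distributed, with no covariates and with their members numbered at random. Individuals are independently compliers, always-takers or never-takers, with probabilities $p_C>0$, $p_A$ and $p_N$. Further,
$$\zeta_i=\epsilon_i+S_i\delta,\qquad \delta=\lambda-\lambda_0 .$$
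The error $\epsilon_i$ is symmetric about zero and independent of the compliance classes and encouragements. We take $E\epsilon_i^4<\infty$.

The values $S_i=1,-1,0$ have probabilities $p_+=p_C+p_Ap_N$, $p_-=p_Ap_N$ and $p_0=1-p_+-p_-$. Define the *residual strength* of the instrument by
$$r=p_+-\Gamma p_-=p_C-(\Gamma-1)p_Ap_N .$$
By symmetry of $\epsilon$,
$$Ef_{ab}(S,\zeta)=r\,EU_1(\epsilon+\delta)_+-(p_+-p_-/\Gamma)\,EU_1(\epsilon+\delta)_-+p_0Ef_{ab}(0,\epsilon).\tag{3}$$
Let $\Delta$ be the supremum of (3) over $a+b\ge0$.

A *test of differences* is any test that depends only on $(Z_{i1},D_{i1},D_{i2},\zeta_i)$, $i\le n$. In this setting both $\varphi_{\mathbf Q}$ and $\varphi^{IV}$ are tests of differences.

**Proposition 3.** *Consider the favorable situation.*

*(a) If $r>0$ and $\Delta>0$, the power of $\varphi^{IV}$ tends to one.*

*(b) If $r>0$, then $\Delta/(2\theta)$ is the minimum of $E\tau_i$ over all distributions of pairs that satisfy Model IV and (1) and reproduce the law of $(Z_{i1},D_{i1},D_{i2},\zeta_i)$.*

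*(c) If $r\le0$ or $\Delta\le0$, no test of differences that is asymptotically valid in Model IV has power tending to one. If $r\le0$ or $\Delta<0$, its power has limit superior at most $\alpha$.*

Thus $\varphi^{IV}$ has the largest possible design sensitivity among tests of differences, for every such error distribution and all compliance probabilities.

### 4.2 The length of a sensitivity interval

Let $J(u)=E(\epsilon-u)_+$. Since $\rho(u)=u-(\Gamma-1)u_-$,
$$Ef_{cc}(S,\zeta)=r(\delta-c)-(\Gamma-1)\{p_0J(c)+(1-p_0)J(\delta-c)\}.\tag{4}$$

For a given test, let $w$ be the supremum of the values of $\delta$ at which its power does not tend to one. We call $w$ the *limiting half-length* of its sensitivity interval. For the FLKK test, $w$ is the root in $\delta$ of (4) at $c=0$, so $w\ge(\Gamma-1)p_0J(0)/r$.

**Proposition 4.** *Let $\epsilon$ be standard Normal, with density $\phi$. Fix $\Gamma>1$ and suppose $r>0$.*

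*(a) For $\varphi^{IV}$,*
$$w\le\sqrt{2\log(1/r)}+\sqrt{2\log(p_+/r)}+2(\Gamma-1).$$

*(b) Let the compliance probabilities vary so that $r\downarrow0$. For $\varphi^{IV}$,*
$$w\sim\sqrt{2\log(1/r)}\ \text{ if } p_-=0,\qquad w\sim2\sqrt{2\log(1/r)}\ \text{ if }\liminf p_->0 .$$

*(c) Suppose $\beta=(1-\theta)(1+r/p_0)<1$. Every test that is asymptotically valid in Model U has*
$$w\ge(\Gamma-1)\,p_0\,\phi\{\Phi^{-1}(\beta)\}/r .$$
*As $r\downarrow0$, this bound is of exact order $1/r$.*

By Proposition 3, no valid test of differences has smaller constants than those in (b). By (c), no change of score or standard error can achieve the same order while remaining valid in Model U. The comparison does not depend on the size of the true effect.

**Table 1.** Limiting half-lengths with Normal errors, in standard deviations of $\epsilon$. The lower bounds come from Proposition 4(c). The upper bounds come from (4) at the stated $c$.

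| $(p_C,p_A,p_N)$ | $\Gamma$ | $r$ | FLKK | Any test valid in Model U | $\varphi^{IV}$ | $c$ |
|---|---|---|---|---|---|---|
| (0.10, 0, 0.90) | 2 | 0.100 | 3.59 | ≥ 3.39 | ≤ 1.85 | 1.1 |
| (0.02, 0, 0.98) | 2 | 0.020 | 19.55 | ≥ 17.95 | ≤ 2.59 | 1.9 |
| (0.20, 0.40, 0.40) | 2 | 0.040 | 4.79 | ≥ 4.49 | ≤ 2.44 | 1.0 |
| (0.58, 0.21, 0.21) | 2 | 0.536 | 0.50 | ≥ 0.12 | ≤ 0.50 | 0 |
| (0.58, 0.21, 0.21) | 10 | 0.183 | 6.51 | ≥ 3.64 | ≤ 2.81 | 1.1 |

The last two rows use the compliance probabilities that FLKK chose to mimic their surgical study. That instrument is strong, and shrinkage does not help at $\Gamma=2$.

*Remark 1.* For $\delta>0$, taking $c=\delta/2$ in (4) shows that the design sensitivity of $\varphi^{IV}$ is at least
$$1+\frac{p_C}{p_-+2J(\delta/2)/\delta}.$$
Suppose there are no always-takers and $\epsilon$ is nondegenerate with $|\epsilon|\le\delta/2$. This bound is then infinite for every $p_C>0$. The FLKK design sensitivity is $1+p_C\delta/\{(1-p_C)J(0)\}$, which tends to one as $p_C\to0$.

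## 5. An exact sensitivity analysis using all of the data

### 5.1 Validity in finite samples

Studentized tests can fail at any given $n$, even with bounded outcomes. Let every $\zeta_i^z$ equal $1/(2n)$, except for $\zeta_1^0=-(2n-1)/(2n)$, and let $\pi_1=\theta$. Then $\bar\tau=0$. Yet with probability $\theta$ the observed FLKK scores are positive and identical, so their test with the conventional standard error rejects.

Now fix either Model U or Model IV. Let outcomes range over $\mathbb R$ or over a known compact set such as $\{0,1\}$. The *record* of pair $i$ consists of $Z_{i1}$ and both members' covariates, treatments and outcomes. Its *type* $t$ consists of its covariates and potential values. The type determines $\tau$ and $\psi=\{(\zeta^1)^2+(\zeta^0)^2\}/2$.

An *explanation* is a probability law $\nu$ for $(t,q)$, where $t$ is a type allowed by the model and $q\in[0,1]$. It induces a law $P_\nu$ for the record by drawing $Z_{i1}\sim\text{Bernoulli}(q)$. Write $\nu g=\int g\,d\nu$. Let $\operatorname{kl}$ be the Kullback–Leibler divergence between Bernoulli laws, and define
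$$k(q)=\min_{1-\theta\le\pi\le\theta}\operatorname{kl}(q,\pi),\qquad \mathcal V_M=\{\nu:\nu\tau\le0,\ \nu\psi\le M\}.$$
The function $k$ is bounded and continuous, and it vanishes exactly on $[1-\theta,\theta]$.

Classify records by their binary coordinates, and by cutting each real coordinate and $\zeta$ at the points $j/m_n$, $|j|\le m_n^2$. The number $K_n$ of cells is at most a power of $\log n$. Put
$$T_n=n\inf\{\nu k:\nu\in\mathcal V_M,\ P_\nu\text{ gives each cell its observed proportion}\},$$
$$\hat p_M=\min\{1,(n+1)^{K_n}e^{-T_n}\},$$
with $\inf\emptyset=\infty$. This adapts the likelihood ratio test of Hoeffding (1965) to a null hypothesis that constrains only an average over fixed pairs.

**Proposition 5.** *Suppose that the chosen model, (1) and $H_0$ hold, and that $\bar\psi\le M$. Then $\Pr(\hat p_M\le u)\le u$ for every $n$ and every $u\in[0,1]$.*

For bounded outcomes, a suitable $M$ is always known.

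### 5.2 Optimality against every distribution

For a law $P$ of the record, let
$$I_M(P)=\inf\{\nu k:\nu\in\mathcal V_M,\ P_\nu=P\}.$$
Call $P$ *explicable* if some $\nu$ has $P_\nu=P$, $\nu\tau\le0$ and $\nu k=0$. When no bound $M$ is known, take $M_n=\sqrt{m_n}$ and $\varphi^*=\mathbb 1\{\hat p_{M_n}\le1/n\}$.

**Proposition 6.** *In either model, let the records be independent draws from $P$.*

*(a) If $E_P\zeta^2<M$, then $-n^{-1}\log\hat p_M\to I_M(P)$ almost surely. Every sequence of p-values $p_n$ with the guarantee of Proposition 5 satisfies $\limsup -n^{-1}\log p_n\le I_M(P)$ almost surely.*

*(b) Suppose $E_P\zeta^4<\infty$. If $P$ is not explicable, the power of $\varphi^*$ tends to one. If $P$ is explicable, no asymptotically valid test has power tending to one.*

Part (a) says that $\hat p_M$ has the optimal Bahadur slope at every $\Gamma$.

Part (b) strengthens FLKK's Proposition 6 with no added assumption. Their Condition 2 implies that $\bar\psi$ is bounded, so $\varphi^*$ computed in Model U eventually has Type I error at most $1/n$. Hence $\max(\varphi_{\mathbf Q},\varphi^*)$ has asymptotic level $\alpha$ under their conditions. It rejects whenever their test does, and it has the largest possible design sensitivity.

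*Remark 2.* The improvement in Model U can be unbounded. Suppose pairs are matched exactly on a binary covariate with equally likely levels. Let $\zeta=1$ at the first level, and let $\zeta=\pm1$ with equal probability at the second. Then $E\rho(\zeta)=(3-\Gamma)/4$, so $\varphi_{\mathbf Q}$ has design sensitivity 3 for every $\mathbf Q$. Any explanation with $\nu k=0$ has $\tau=1$ at the first level and mean $\tau$ above $-1$ at the second. So $\varphi^*$ has infinite design sensitivity.

## 6. Summary

The assumptions that give the effect ratio its usual meaning also protect it against hidden bias. Using them through the scores (2) gives a studentized test that allows arbitrary complier effects and is optimal among tests of differences in FLKK's generative model. With Normal errors, the limiting interval length falls from order $1/r$ to order $\sqrt{\log(1/r)}$. The gain is concentrated where the instrument is weak relative to $\Gamma$.

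Section 5 identifies the best attainable large-sample performance for arbitrary records, with or without those assumptions. The factor $(n+1)^{K_n}$ makes that test very conservative in moderate samples, so it is best viewed as a benchmark. All of our power comparisons are asymptotic, and we have not reanalyzed the surgical data.

## Appendix A. Preliminaries

We write $\tilde O$ and $\tilde O_p$ for orders of magnitude up to powers of $\log n$. From (2), $f_{ab}(s,u)$ is Lipschitz in $(a,b)$, uniformly in $(s,u)$, and
$$|f_{ab}(s,u)|\le\Gamma^2(|u|+|a|+|b|).\tag{5}$$

**Lemma 1.** *Suppose the data used by a test can be generated by sampling pairs, together with their $\pi_i$, independently from a distribution satisfying the model and (1), with $E\zeta^4<\infty$ and $E\tau\le0$. If the test is asymptotically valid, its rejection probability has limit superior at most $(1+\alpha)/2$. The bound improves to $\alpha$ if $E\tau<0$ or $\tau=0$ almost surely.*

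*Proof.* We have $E\{(\zeta^1)^4+(\zeta^0)^4\}\le(1+\Gamma)E\zeta^4$, so Condition 1 holds almost surely. Let $R_n$ be the rejection probability given the sampled pairs. Validity gives $(R_n-\alpha)_+\mathbb 1\{\bar\tau\le0\}\to0$ almost surely. Hence $ER_n\le\alpha+(1-\alpha)\Pr(\bar\tau>0)+o(1)$. Apply the law of large numbers or the central limit theorem. ∎

**Lemma 2.** *Let $\nu_n$ be explanations with $\nu_n\tau\le0$ and $P_{\nu_n}\to P$ weakly. Suppose $\zeta^1$ and $\zeta^0$ are uniformly integrable under the $\nu_n$. Then some explanation $\nu$ has*
$$P_\nu=P,\qquad \nu\tau\le0,\qquad \nu k\le\liminf\nu_nk,\qquad \nu\psi\le\limsup\nu_n\psi .$$

*Proof.* Describe a type by its covariates, its four potential treatments, $\zeta^1$, $\zeta^0$, and the levels $\ell^1=y_2(0)$ and $\ell^0=y_1(0)$. The record seen when $Z_{i1}=z$ involves the outcomes only through $\zeta^z$ and $\ell^z$.

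Allow the levels to lie in $[-\infty,\infty]$. The $\nu_n$ are then tight, since the covariates are part of the record. Take a weak limit $\nu$ along a subsequence attaining $\liminf\nu_nk$. The four displayed properties follow from continuity, uniform integrability and Fatou's lemma. The restrictions of the model are closed, so they hold wherever both levels are finite. This settles the case of a compact outcome set.

For real outcomes, $P$ gives no mass to infinite levels. So, almost surely, an infinite $\ell^1$ forces $q=0$ and an infinite $\ell^0$ forces $q=1$. At most one level is therefore infinite, and it belongs to a record that has probability zero.

In Model IV, a pair containing a noncomplier satisfies $|\ell^1-\ell^0|\le|\zeta^1|+|\zeta^0|+|\lambda_0|$. A limit of such pairs cannot have exactly one infinite level. Thus an infinite level occurs only when both members are compliers. In either model, replacing that level by zero gives an allowed type and changes none of $P_\nu$, $\tau$, $\psi$ or $k$. ∎

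## Appendix B. Proofs

### B.1 Proposition 1

Let $(s,u)$ and $(s',u')$ be the two possible observations of a pair, in either order, with scores $f$ and $f'$. The expectation is linear in $\pi_i$, and $(1-\theta)/\theta=1/\Gamma$. It therefore suffices to prove
$$f+f'/\Gamma\le u+u' .$$

*Free pairs.* For $s\ge0$ we have $f_{ab}(s,u)\le U_s(u)$. The three possible cases are
$$U_1(u)+U_0(u')/\Gamma\le(u-a)+(u'+a),$$
$$U_0(u)+U_1(u')/\Gamma\le(u+b)+(u'-b),$$
$$U_1(u)+U_1(u')/\Gamma\le(u-a)+(u'-b).$$
Each right side is at most $u+u'$.

*Rigid pairs.* Here $u+u'=0$. The inequalities for the two orders are together equivalent to $f'\le-\max(\Gamma f,f/\Gamma)$. If $s=1$, this holds by definition.

If $s=0$, order the observations so that $u\le0\le u'$. When $U_0(u)\ge0$, both scores are zero, because $U_0$ is increasing. Otherwise $f=U_0(u)<0$, and $f'\le-f/\Gamma=-\max(\Gamma f,f/\Gamma)$. ∎

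### B.2 Proposition 2

Let $\mu_v=E\bar F(v)$. Under $H_0$, Proposition 1 gives $\mu_v\le0$ for every $v$. The grid has size and radius $\tilde O(1)$. So (5), Condition 1 and Chebyshev's inequality give
$$R=\max_v|\bar F(v)-\mu_v|=\tilde O_p(n^{-1/2}).$$

Define nonrandom weights $\omega_v\propto\exp(n^{1/4}\mu_v)$ summing to one. Since $|\log(\hat\omega_v/\omega_v)|\le2n^{1/4}R$, we have $\|\hat\omega-\omega\|_1=\tilde O_p(n^{-1/4})$.

Let $G_i=\sum_v\omega_vF_i(v)$ and $e_i=G_i-EG_i$. The $e_i$ are independent, and $\sum_iEe_i^4=\tilde O(n)$. Because every $\mu_v\le0$,
$$\sum_i\hat F_i\le n\sum_v\hat\omega_v\{\bar F(v)-\mu_v\}\le\sum_ie_i+nR\|\hat\omega-\omega\|_1=\sum_ie_i+\tilde O_p(n^{1/4}).$$

The map $F\mapsto n\operatorname{se}(F;\mathbf Q)$ is a seminorm bounded by a constant times $\|F\|$. Also
$$\|\hat F-G\|\le\|\hat\omega-\omega\|_1\max_v\|F(v)\|=\tilde O_p(n^{1/4}).$$
Hence, outside an event of vanishing probability, rejection implies
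$$\sum_ie_i\ge\Phi^{-1}(1-\alpha)\,n\operatorname{se}(G;\mathbf Q)+\gamma n^{4/9}/2.\tag{6}$$

Let $s_n^2=\sum_iEe_i^2$. Along the $n$ with $s_n\le n^{2/5}$, the probability of (6) tends to zero by Chebyshev's inequality.

Along the remaining $n$, we have $s_n^4>n^{8/5}$, so $\sum_ie_i/s_n$ is asymptotically standard Normal by Lyapunov's theorem. Write $\mathbf A=\mathbf I-\mathbf H$ and $\tilde g=E\tilde G$. Then
$$n^2\operatorname{se}(G;\mathbf Q)^2\ge\tilde e^{T}\mathbf A\tilde e+2\tilde g^{T}\mathbf A\tilde e .$$
The first term has mean $s_n^2$. Since $\sum_jA_{ij}^2\le1$, its variance is at most $3\sum_iE\tilde e_i^4=\tilde O(n)$. The second term has mean zero and variance at most $4\|\tilde g\|^2\max_iE\tilde e_i^2=\tilde O(n^{3/2})$.

Both variances are $o(s_n^4)$. So $n\operatorname{se}(G;\mathbf Q)\ge s_n\{1-o_p(1)\}$, and (6) has probability at most $\alpha+o(1)$. ∎

### B.3 Proposition 3

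*Part (a).* Chebyshev's inequality gives $\max_v|\bar F(v)-Ef_v|\to0$ in probability. By continuity, $\max_{v\in\mathcal G_n}Ef_v\to\Delta$. The entropy of $\hat\omega$ is at most $\log|\mathcal G_n|$, so
$$\sum_v\hat\omega_v\bar F(v)\ge\max_v\bar F(v)-n^{-1/4}\log|\mathcal G_n| .$$
Finally, $\operatorname{se}(\hat F;\mathbf Q)=\tilde O_p(n^{-1/2})$ by (5). The test therefore rejects with probability tending to one.

*Part (b).* Proposition 1 gives $2\theta E\tau\ge\Delta$ for every distribution under consideration. The favorable situation is one of them, so $\Delta<\infty$. We now construct a distribution attaining the bound.

*Step 1: allocations.* Let $P$ be the law of $(S,\zeta)$. For a measure $W$, let $\check W$ be its image under $(s,u)\mapsto(-s,-u)$. An *allocation* is a triple of nonnegative measures $(A,B,W)$, with $A$ and $B$ carried by $\{s\ge0\}$, such that
$$P=A+B/\Gamma+W+\check W/\Gamma .$$
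Let $A_s$ and $B_s$ be the total masses on $\{S=s\}$. Call the allocation *balanced* if $A_1-B_0=B_1-A_0\ge0$.

In a balanced allocation, $A$ and $B$ have equal mass, $A_0\le B_1$ and $B_0\le A_1$. They can therefore be coupled without joining two points that both have $s=0$. Divide this coupling by $\theta$ and regard it as a measure on free pairs, each showing its $A$-point with probability $\theta$. Similarly, regard $W/\theta$ as a measure on rigid pairs, each showing its $W$-point with probability $\theta$. Together these form a distribution of pairs with observed law $P$ and
$$2\theta E\tau=\int u\,d(A+B).$$

To reproduce $(Z_{i1},D_{i1},D_{i2})$ as well, number the members at random. In each pair that can show $S=0$, make the noncompliers always-takers with probability $\Pr(D_{i1}=1\mid S_i=0)$, and never-takers otherwise, using one independent coin.

*Step 2: duality.* Define
$$\mathcal L=\int u\,d(A+B)-a(A_1-B_0)-b(B_1-A_0).$$
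Its supremum over $a+b\ge0$ is $\int u\,d(A+B)$ for a balanced allocation, and is infinite otherwise.

Identify allocations with their densities relative to $P+\check P$. They form a closed, bounded, convex subset of a Hilbert space, which is therefore weakly compact. The minimax theorem of Sion (1958) allows minimum and supremum to be exchanged for a function that is affine and continuous in each argument, when both domains are convex and one is compact. Hence
$$\min_{\text{balanced}}\int u\,d(A+B)=\sup_{a+b\ge0}\ \min_{\text{allocations}}\mathcal L .$$
It remains to find, for each $(a,b)$, an allocation with $\mathcal L=Ef_{ab}$.

*Step 3: an allocation for given $(a,b)$.* At two mutually reflected points, $W+\check W/\Gamma$ can cover any two amounts of mass whose ratio lies in $[1/\Gamma,\Gamma]$. Covered mass contributes nothing to $\mathcal L$. Place uncovered mass at $(s,u)$, $s\ge0$, in $A$ or in $B/\Gamma$, whichever contributes less. It then contributes exactly $U_s(u)$ per unit.

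Relative to the law of $\epsilon+\delta$, the points $(1,u)$ and $(-1,-u)$ carry masses $p_+$ and $p_-$. Cover all of the second. Of the first, cover $\Gamma p_-$ if $U_1(u)>0$, and $p_-/\Gamma$ otherwise. This is possible because $r>0$, and it gives the first two terms of (3).

For $u>0$, the points $(0,u)$ and $(0,-u)$ carry equal mass, which we take as the unit. If $U_0(-u)\ge0$, cover both. Otherwise take the cheaper of two options:

* Cover neither point, at cost $U_0(u)+U_0(-u)$.
* Cover all of $(0,u)$ and a fraction $1/\Gamma$ of $(0,-u)$, at cost $(1-1/\Gamma)U_0(-u)$.

In each case the cost is $f_{ab}(0,u)+f_{ab}(0,-u)$. Cover an atom at $(0,0)$ exactly when $U_0(0)\ge0$, at cost $f_{ab}(0,0)$ per unit. This gives the last term of (3).

*Part (c).* If $r\le0$, then $1\le p_+/p_-\le\Gamma$. All of $P$ can be covered by rigid pairs, for which $\tau=0$. If $r>0$, use the distribution from (b). Lemma 1 completes the proof. ∎

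### B.4 Proposition 4

*Part (a).* For $u\ge0$, $J(u)\le\phi(u)\le0.4e^{-u^2/2}$. Let $\delta$ be at least the stated bound, and take $c=\sqrt{2\log(1/r)}$. Then $p_0J(c)\le0.4r$. Since $1-p_0\le2p_+$, we also have $(1-p_0)J(\delta-c)\le0.8r$. Finally $\delta-c\ge2(\Gamma-1)$. So (4) is positive, and Proposition 3(a) applies.

*Part (b).* The upper bounds follow from (a), since $p_+=r$ when $p_-=0$.

For the lower bounds, note that $p_0\ge p_A^2+p_N^2\ge2p_-$ and $1=p_0+(1+\Gamma)p_-+r$. Hence
$$p_0\ge2(1-r)/(3+\Gamma).\tag{7}$$

Suppose first that $\liminf p_->0$, and fix $N>0$. For small $r$, define $v_0,v_1>0$ by
$$(\Gamma-1/\Gamma)\,p_-\,\Phi(-v_1)=Nr,\qquad(1-1/\Gamma)\,p_0\,\Phi(-v_0)=(N+1)r .$$
Both are asymptotic to $\sqrt{2\log(1/r)}$. We cover mass as in Step 3 above.

* Cover all of $\{S=-1\}$. At $(1,u)$, cover $p_-/\Gamma$ if $u<\delta-v_1$, and $\Gamma p_-$ otherwise. The uncovered measure $C_1$ on $\{S=1\}$ has mass $(N+1)r$. Its average value of $u$ is at most $\delta-Nv_1/(N+1)$.
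* On $\{S=0\}$, cover everything with $u\ge-v_0$, and a fraction $1/\Gamma$ of the rest. The uncovered measure $C_0$ has the same mass. Its average value of $u$ is at most $-v_0$.

Taking $A=B=\theta(C_0+C_1)$ gives a balanced allocation. It has $E\tau<0$ whenever $\delta<v_0+Nv_1/(N+1)$. By Lemma 1, $w\ge v_0+Nv_1/(N+1)$. Let $r\to0$ and then $N\to\infty$.

If $p_-=0$, leave all of $\{S=1\}$ uncovered and define $v_0$ with $N=0$. The same argument gives $w\ge v_0$.

*Part (c).* The event $\mathcal E=\{S=-1\}\cup\{S=0,\ \zeta\le\Phi^{-1}(\beta)\}$ has probability $p_-+p_0\beta=1-\theta$. List each record with its encouraged member first. In Model U, any two such records can be the two possible observations of one pair.

Draw one record given $\mathcal E^c$ and another given $\mathcal E$. Let the pair show the first with probability $\theta$, and number its members at random. This reproduces the law of the data, and
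$$2\theta E\tau=E\zeta+(\Gamma-1)E(\zeta\mathbb 1_{\mathcal E})=r\delta-(\Gamma-1)p_0\,\phi\{\Phi^{-1}(\beta)\}.$$
Lemma 1 gives the bound. By (7), $p_0$ stays away from zero and $\beta\to1-\theta$ as $r\to0$. ∎

### B.5 Proposition 5

We use a conditioning argument of Csiszár (1984). Fix a table of cell counts with positive probability, and let $\mathcal E$ be the event that it occurs. Put $q_i=\Pr(Z_{i1}=1\mid\mathcal E)$.

The divergence of $\Pr(\cdot\mid\mathcal E)$ from the assignment law equals $-\log\Pr(\mathcal E)$. Divergence from a product law is at least the sum of the marginal divergences, so
$$-\log\Pr(\mathcal E)\ge\sum_i\operatorname{kl}(q_i,\pi_i)\ge\sum_ik(q_i).$$

Let $\nu$ give mass $1/n$ to each $(t_i,q_i)$, where $t_i$ is the true type of pair $i$. Then $\nu\in\mathcal V_M$. The cell probabilities of $P_\nu$ are the expected cell proportions given $\mathcal E$, which are those of the table. Hence $\Pr(\mathcal E)\le e^{-T_n}$.

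There are at most $(n+1)^{K_n}$ tables. For $u<1$, each table with $\hat p_M\le u$ has probability at most $u(n+1)^{-K_n}$. Summing over them proves the claim. ∎

### B.6 Proposition 6

Let $P_n$ be the empirical law of the records. Almost surely $P_n\to P$ weakly. The cells shrink uniformly on bounded sets, so any laws that agree with $P_n$ on the cells also tend to $P$.

*Part (a), attainment.* Take a subsequence along which $T_n/n$ has a finite limit, and choose $\nu_n$ within $1/n$ of the infimum defining $T_n/n$. The bound $\nu_n\psi\le M$ gives uniform integrability. Lemma 2 then shows that the limit is at least $I_M(P)$. Since $K_n\log(n+1)=o(n)$,
$$\liminf-n^{-1}\log\hat p_M\ge I_M(P).$$

*Part (a), upper bound.* Let $\nu^0$ attribute each record drawn from $P$ to a pair in which encouragement changes nothing, with $q$ equal to the observed $Z_{i1}$. Such pairs belong to both models. Under $\nu^0$ we have $\tau=0$ and $\nu^0\psi=E_P\zeta^2<M$. In particular, $I_M(P)$ is finite.

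Take any $\nu\in\mathcal V_M$ with $P_\nu=P$. We claim that, after changing $\nu k$ by an arbitrarily small amount, we may assume
$$\nu\psi<M,\quad\text{and either }\nu\tau<0\text{ or }\tau=0\text{ almost surely}.\tag{8}$$
Mixing in a little of $\nu^0$ gives the first property. If $\tau$ is not almost surely zero, then $\nu(\tau<0)>0$. In that case form $\nu'$ by keeping the part of $\nu$ with $\tau<0$ and explaining the remaining records as $\nu^0$ does. Then $P_{\nu'}=P$, $\nu'\tau<0$ and $\nu'\psi<\infty$. Mixing in a sufficiently small amount of $\nu'$ gives (8).

We now apply the usual change of measure for Bahadur slopes (Bahadur, 1967). Draw $(t_i,q_i)$ independently from $\nu$. Under $\mathbb P_1$, assign encouragements with probabilities $q_i$, so that the records are independent draws from $P$. Under $\mathbb P_0$, use the minimizers $\pi_i$ in the definition of $k(q_i)$, so that (1) holds.

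Let $\Lambda_n$ be the log likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ for the first $n$ pairs, and fix $\eta>0$. By (8) and the strong law, $\mathbb P_1$-almost surely the event
$$\mathcal E_n=\{\bar\tau\le0,\ \bar\psi\le M,\ \Lambda_n\le n(\nu k+\eta)\}$$
holds for all large $n$. Validity of $p_n$, applied conditionally on the $(t_i,q_i)$, gives
$$\mathbb P_1\{\mathcal E_n,\ p_n\le e^{-n(\nu k+2\eta)}\}\le e^{n(\nu k+\eta)}e^{-n(\nu k+2\eta)}=e^{-n\eta}.$$
By the Borel–Cantelli lemma, $\limsup-n^{-1}\log p_n\le\nu k+2\eta$ almost surely. Let $\eta\downarrow0$ and $\nu k\downarrow I_M(P)$ along sequences. By Proposition 5 this bound also applies to $\hat p_M$, which completes (a).

*Part (b).* If $P$ is explicable, apply Lemma 1.

Conversely, suppose $\varphi^*$ fails to reject along a subsequence. Then $T_n\le(K_n+1)\log(n+1)$ along it. So there are $\nu_n\in\mathcal V_{M_n}$ that match the observed cell proportions and have $\nu_nk=\tilde O(1/n)$.

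Let $\eta=(1-\theta)/2$ and $\mathcal B=\{\min(q,1-q)<\eta\}$. Since $k$ is bounded away from zero on $\mathcal B$, we have $\nu_n(\mathcal B)=\tilde O(1/n)$. For $z\in\{0,1\}$ and $R>1$,
$$\nu_n\big(|\zeta^z|\mathbb 1\{|\zeta^z|>R\}\big)\le\sqrt{2M_n\nu_n(\mathcal B)}+\frac{2M_n}{m_n}+\frac1\eta P_n\big[(|\zeta|+1)\mathbb 1\{|\zeta|>R-1\}\big].$$
The first term bounds the contribution of $\mathcal B$, by the Cauchy–Schwarz inequality. The second bounds the contribution of $|\zeta^z|\ge m_n$. Elsewhere, $\zeta^z$ is observed with probability at least $\eta$ and falls in a bin of width at most one, which gives the third term.

The first two terms tend to zero. By the strong law, the third almost surely tends to zero as $n\to\infty$ and then $R\to\infty$ through the integers. Thus $\zeta^1$ and $\zeta^0$ are uniformly integrable, and Lemma 2 shows that $P$ is explicable. So if $P$ is not explicable, $\varphi^*$ almost surely rejects for all large $n$. ∎

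## References

Angrist, J. D., Imbens, G. W., and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *JASA*, 91.

Bahadur, R. R. (1967). An optimal property of the likelihood ratio statistic. *Proceedings of the Fifth Berkeley Symposium*, 1.

Baiocchi, M., Small, D. S., Lorch, S., and Rosenbaum, P. R. (2010). Building a stronger instrument in an observational study of perinatal care for premature infants. *JASA*, 105.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA*, 92.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*, 118.

Ertefaie, A., Small, D. S., and Rosenbaum, P. R. (2018). Quantitative evaluation of the trade-off of strengthened instruments and sample size in observational studies. *JASA*, 113.

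Fogarty, C. B. (2020). Studentized sensitivity analysis for the sample average treatment effect in paired observational studies. *JASA*, 115.

Fogarty, C. B. (2023). Testing weak nulls in matched observational studies. *Biometrics*, 79.

Fogarty, C. B., Lee, K., Kelz, R. R., and Keele, L. J. (2021). Biased encouragements and heterogeneous effects in an instrumental variable study of emergency general surgical outcomes. *JASA*, 116. arXiv:1909.09533.

Fogarty, C. B., Shi, P., Mikkelsen, M. E., and Small, D. S. (2017). Randomization inference and sensitivity analysis for composite null hypotheses with binary outcomes in matched observational studies. *JASA*, 112.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics*, 36.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica*, 83.

Olivas-Martinez, A. and Tchetgen Tchetgen, E. (2026). Sharp instrumental variable bounds under the marginal sensitivity model. arXiv:2610.22513.

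Picchetti, P. (2026). Sensitivity analysis for instrumental variables under joint relaxations of monotonicity and independence. arXiv:2603.25529.

Rosenbaum, P. R. (2002). *Observational Studies*, 2nd edition. Springer.

Rosenbaum, P. R. (2004). Design sensitivity in observational studies. *Biometrika*, 91.

Rosenbaum, P. R. (2013). Impact of multiple matched controls on design sensitivity in observational studies. *Biometrics*, 69.

Rosenbaum, P. R. (2015). Bahadur efficiency of sensitivity analyses in observational studies. *JASA*, 110.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8.

Small, D. S. and Rosenbaum, P. R. (2008). War and wages: the strength of instrumental variables and their sensitivity to unobserved biases. *JASA*, 103.

Sudijono, T., Dobriban, E., and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

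Wilson, B. (2026). Randomization inference for matched pairs with binary outcomes. arXiv:2609.03227.

Zhang, T., Lee, H., and Lei, J. (2024). Winners with confidence: discrete argmin inference with an application to model selection. Preprint.
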